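\documentclass{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Open Problem}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Minkowski's separation theorem in abstract convexity: curvature and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two disjoint abstract convex sets cannot always be separated by an elementary function. D\'iaz Mill\'an, Sukhorukova and Ugon asked which conditions restore Minkowski's theorem, and suggested a link with the maximum rule. We give necessary and sufficient conditions for families of $C^1$ functions without critical points. When each point and normal direction determine one abstract half-space, separation is equivalent to a maximum rule and is a local property. For smooth families it is equivalent to a pointwise curvature inequality. We also prove a rigidity theorem: in dimension at least three, a compact irreducible family $L=-L$ whose convex hulls are well behaved satisfies Minkowski's theorem only if it is classical convexity, up to a homeomorphism. As applications, we settle the separation problem for horoballs in symmetric spaces and for nondegenerate optimal transport costs.
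\end{abstract}

\textbf{Keywords:} abstract convex sets, separation, maximum rule, Ma--Trudinger--Wang condition

\textbf{MSC2020:} 52A01, 49J52, 90C26, 49Q22, 53C35

\section{Introduction}

In abstract convexity the linear functions on a set $X$ are replaced by a family $L$ of elementary functions, and the convex subsets of $X$ are the intersections of their sublevel sets. The theory is developed in the monographs~\cite{PR,Rubinov,Singer}. Separation of a point from a convex set is built into this definition. Separation of two convex sets is not: D\'iaz Mill\'an, Sukhorukova and Ugon~\cite{DSU} showed by examples that both Minkowski's theorem and the maximum rule for subdifferentials can fail. Their Open Problem~1 asks for conditions on $L$ that guarantee separation, and they expected an answer to lead to a maximum rule. This paper solves the problem for broad classes of differentiable families, with conditions that are also necessary.

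In axiomatic convexity, separation by complementary convex sets is characterised by Pasch-type axioms~\cite{Ellis,Chepoi,Vel}. These axioms concern convex hulls, and the separating set need not be defined by a member of $L$. Separation by elementary functions is known for particular families, such as the max-plus one~\cite{GS}. The closest analytic work is in optimal transport. Loeper~\cite{Loeper} showed that the curvature condition of Ma, Trudinger and Wang~\cite{MTW} governs the passage from local to global subgradients; see also~\cite{KM,LT}. For translates of one convex body, a related support property is studied in the theory of generating sets~\cite{BP,Ivanov}.

Our first results, Theorems~\ref{thm:max} and~\ref{thm:curv}, tie separation to a maximum rule and reduce it to a computation. Let $Q_{x,\xi}(p)$ be the second derivative at $x$, in the direction $\xi$, of the positive multiple of an elementary function that has gradient $p$ at $x$. For a regular smooth family, as defined below, \emph{Minkowski's theorem holds if and only if every $Q_{x,\xi}$ is convex on $\xi^\perp$}. This is a homogeneous counterpart of the Ma--Trudinger--Wang condition. We apply it to Busemann functions, which serve as linear functions in recent optimisation methods on manifolds~\cite{LLN,CK,DFLU}. On a symmetric Hadamard manifold they satisfy Minkowski's theorem exactly when the space is flat or has rank one. For transport costs, Theorem~\ref{thm:ot} shows that separation is equivalent to equality in the maximum rule of~\cite{DSU}.

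Linear functions have the further property $L=-L$, so that both sides of a hyperplane are convex. Theorem~\ref{thm:rigid} shows that this property, together with separation, leaves no room for generalisation. \emph{In dimension at least three, a regular irreducible family $L=-L$ satisfies Minkowski's theorem if and only if a homeomorphism turns its sublevel sets into the ordinary half-spaces of a convex domain.} Only $C^1$ regularity is assumed, and $L$ need not depend on finitely many parameters. The statement is false in the plane, for Lipschitz families, and without either symmetry or irreducibility. Results of this kind go back to the foundations of ordered geometry~\cite{CantwellKay,Coppel}, where lines and their incidence properties are postulated. Here they must be constructed from separation.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:max} treats the maximum rule, the curvature criterion and the applications, and Section~\ref{sec:rigid} proves rigidity. The cases that remain open are described in Section~\ref{sec:concl}.

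\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Throughout, $X\subset\R^n$ is nonempty, open and connected, $n\ge2$, and $L\subset C^1(X)$. The space $C^1(X)$ carries the topology of locally uniform convergence of functions and gradients. We write $H_L=\{u-c:u\in L,\ c\in\R\}$, $\conv$ for the ordinary convex hull, and $\B(x,r)$ for a closed ball.

\begin{definition}[Abstract convex sets~\cite{Rubinov,DSU}]
The \emph{hull} of $K\subset X$ is
\[\co K=\{x\in X:u(x)\le\sup\nolimits_Ku\ \text{ for all }u\in L\}.\]
A set $C\subset X$ is \emph{$L$-convex} if $C=\co C$. Its \emph{abstract normal cone} at $x\in C$ is $N_L(x,C)=\{u\in L:u\le u(x)\text{ on }C\}$. We put $I(x,y)=\co\{x,y\}$.
\end{definition}

These are the $(X,L)$-convex sets of~\cite{DSU}.

\begin{definition}[Minkowski property]
The family $L$ has the \emph{Minkowski property} if for every ordered pair $A,B$ of disjoint nonempty compact $L$-convex sets there is $u\in L$ with $\max_Au<\min_Bu$.
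\end{definition}

\begin{definition}[Regular family]
The family $L$ is \emph{regular} if
\begin{enumerate}[label=(\alph*)]
\item $L$ is compact in $C^1(X)$ and its members have no critical points;
\item points are $L$-convex, and compact sets have compact hulls.
\end{enumerate}
Put $\nu_u=\nabla u/|\nabla u|$. A regular family is \emph{full at $x$} if every unit vector equals $\nu_u(x)$ for some $u\in L$, and \emph{full} if this holds at every point. It is \emph{twisted} if $\nu_u(x)=\nu_v(x)$ implies that $u-u(x)$ and $v-v(x)$ have the same sign everywhere.
\end{definition}

The model is the family of linear functions of norm one on an open convex set. Hulls and separation are unchanged when members of $L$ are shifted by constants or multiplied by positive numbers, so compactness is needed only after normalisation.

\subsection{Regular families}

Let $L$ be regular. By compactness,
\begin{equation}\label{eq:taylor}
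u(x+h)=u(x)+\nabla u(x)\cdot h+o(|h|)
\end{equation}
uniformly in $u\in L$ and locally uniformly in $x$. In the same sense $|\nabla u(x)|$ is bounded above and away from zero. We shall often use that members of $L$ have no local extrema.

\begin{remark}
The definition in~\cite{DSU} asks for $\sup_Au\le\inf_Bu$, and does not require $A$ and $B$ to be compact. For a regular family, this holds for all disjoint $L$-convex pairs exactly when the Minkowski property holds. In one direction, exhaust $A$ and $B$ by compact $L$-convex sets and take a limit in $L$. In the other, separate the hulls of small closed neighbourhoods of $A$ and $B$. These hulls decrease to $A$ and $B$, so they are eventually disjoint.
\end{remark}

\begin{lemma}\label{lem:small}
Let $L$ be regular and $x\in X$. Every neighbourhood of $x$ contains $\co\B(x,r)$ for small $r$.

Suppose also that the vectors $\nabla u(x)$ positively span $\R^n$. Let $P\subset\R^n$ be compact, $r_k\downarrow0$ and $x+r_kh_k\in\co(x+r_kP)$. Then $(h_k)$ is bounded, and each cluster point $h$ satisfies $\nabla u(x)\cdot h\le\max_{p\in P}\nabla u(x)\cdot p$ for all $u\in L$.
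\end{lemma}

\begin{proof}
The compact sets $\co\B(x,r)$ decrease to $\co\{x\}=\{x\}$, which gives the first claim. Hence $r_kh_k\to0$, and~\eqref{eq:taylor} gives
\[\nabla u(x)\cdot h_k\le\max_{p\in P}\nabla u(x)\cdot p+o(1)(1+|h_k|).\]
An unbounded sequence would produce a unit vector $h$ with $\nabla u(x)\cdot h\le0$ for all $u$, which is impossible. The last claim follows by taking limits.
\end{proof}

For a nonempty compact set $K\subset X$ define
\[F_K=\max_{u\in L}\,(u-\max\nolimits_Ku).\]
Then $\co K=\{F_K\le0\}$, and $F_K<0$ in the interior of $K$. Moreover,
\begin{equation}\label{eq:proper}
\{F_K\le\varepsilon\}\text{ is compact for some }\varepsilon>0.
\end{equation}
Indeed, if $K'$ is a compact neighbourhood of $K$, then $\varepsilon=\min_{u\in L}(\max_{K'}u-\max_Ku)$ is positive and $\{F_K\le\varepsilon\}\subset\co K'$.

Finally, let $F=\max_{g\in G}g$ with $G\subset C^1(X)$ compact. Call $g$ \emph{active} at $x$ if $g(x)=F(x)$, and call $x$ \emph{stationary} if $0$ is a convex combination of active gradients. If $x$ is not stationary, some vector $d$ satisfies $\nabla g(z)\cdot d<0$ for all $z$ near $x$ and all $g$ active at $z$. Thus the stationary points form a closed set that contains the local minimisers of $F$.

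\section{Separation and the maximum rule}\label{sec:max}

We begin with two consequences of separation.

\begin{lemma}\label{lem:normal}
Let $L$ be regular and full, with the Minkowski property. Let $C$ be compact and $L$-convex, $x\in C$, and $\nu$ a unit vector with $\nu\cdot(y-x)\le o(|y-x|)$ as $y\to x$ in $C$. Then $\nu=\nu_u(x)$ for some $u\in N_L(x,C)$.
\end{lemma}

\begin{proof}
Fix $0<\rho<1$ and put $P=\B(\nu,\rho)$. For small $r$ the set $\co(x+rP)$ misses $C$. Otherwise Lemma~\ref{lem:small} and fullness would give $h\in P$ with $\nu\cdot h\le0$. So there are $u_r\in L$ with
\[u_r(x)\le\max_Cu_r<\min_{x+rP}u_r.\]
A cluster point $u$ as $r\to0$ lies in $N_L(x,C)$. By~\eqref{eq:taylor}, $\nabla u(x)\cdot p\ge0$ on $P$, that is, $\nu_u(x)\cdot\nu\ge\rho$. Now let $\rho\to1$ and take another cluster point.
\end{proof}

\begin{proposition}\label{prop:conn}
Let $L$ be regular and full, with the Minkowski property. Then every $L$-convex set is connected.
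\end{proposition}

\begin{proof}
It suffices to treat the sets $I(x,y)$. We first show that $y\mapsto I(x,y)$ is continuous in the Hausdorff metric. Let $y_k\to y$. The sets $I(x,y_k)$ lie in one compact subset of $X$, and their limit points lie in $I(x,y)$. Suppose that infinitely many of them miss a neighbourhood of some $z\in I(x,y)$. They then miss $\co\B(z,r)$ for some $r>0$. Separating and taking a limit, we obtain $u\in L$ with
\[u(z)\le\max\{u(x),u(y)\}\le\min_{\B(z,r)}u.\]
This is impossible, and continuity follows.

Next let $K\subset X$ be compact. By~\eqref{eq:taylor} there is $\delta>0$ with $u(a+t\nu_u(a))>u(a)$ for all $u\in L$, $a\in K$ and $0<t<\delta$. Suppose that an $L$-convex set $C\subset K$ splits into two disjoint nonempty compact parts, and let $a,a'$ realise the distance between them. Lemma~\ref{lem:normal} applies at $a$ with $\nu=(a'-a)/|a'-a|$. It gives $u$ with $\nu_u(a)=\nu$ and $u(a')\le u(a)$. Hence the parts are at distance at least $\delta$.

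It follows that a Hausdorff limit of disconnected $L$-convex subsets of $K$ is disconnected. A limit of connected compact sets is connected. So the set of $y$ for which $I(x,y)$ is connected is open and closed. It contains $x$, and therefore equals $X$.
\end{proof}

For $x\in X$ and a nonempty compact set $K\subset X$, define the cone
\[D(x,K)=\{\lambda\nabla u(x):\lambda>0,\ u\in L,\ \max\nolimits_Ku<u(x)\},\]
and write $D(x,y)=D(x,\{y\})$. For a regular family these cones do not contain $0$.

\begin{lemma}\label{lem:twist}
Let $L$ be regular, full and twisted. Then $D(x,K)=\bigcap_{y\in K}D(x,y)$. The cones $D(x,y)$ and $D^+(x,y)=\{\lambda\nabla u(x):\lambda>0,\ u(y)>u(x)\}$ are open and disjoint. If $D(x,y)$ contains the sum of any two of its linearly independent elements, then it is convex.
\end{lemma}

\begin{proof}
The sign of $u(y)-u(x)$ depends only on $\nu_u(x)$. By compactness of $L$, the directions with sign $\ge0$ form a closed set, and so do those with sign $\le0$. This proves the first two claims. For the last we need only exclude $p,-p\in D(x,y)$. In that case, for $q$ independent of $p$ and small $\varepsilon>0$, the cone contains $(p+\varepsilon q)-p$. Thus $D(x,y)=\R^n\setminus\{0\}$, so $y\ne x$ and $y\in\co\{x\}$, a contradiction.
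\end{proof}

Separation depends only on sublevel sets, so the matching maximum rule is the one for their normal cones. We say that $L$ satisfies the \emph{maximum rule} if the following holds for every maximum $f$ of finitely many members of $H_L$. Every stationary point of $f$ is a global minimiser, and at every other point $x$,
\begin{equation}\label{eq:rule}
\big\{\nu_u(x):u\in N_L(x,\{f\le f(x)\})\big\}=\big\{p/|p|:p\in P_f(x)\big\},
\end{equation}
where $P_f(x)$ is the ordinary convex hull of the active gradients.

\begin{theorem}[Separation and the maximum rule]\label{thm:max}
For a regular full family $L$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $L$ has the Minkowski property, and
\begin{equation}\label{eq:opp}
\nu_u(x)=-\nu_v(x)\ \Longrightarrow\ \{u<u(x)\}\cap\{v<v(x)\}=\emptyset .
\end{equation}
\item All the cones $D(x,K)$ are convex.
\item $L$ satisfies the maximum rule.
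\end{enumerate}
If $L$ is twisted, condition~\eqref{eq:opp} can be omitted from (i).
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $p,q\in D(x,K)$ come from $u,v\in L$, and suppose that $p+q\ne0$. Choose a compact neighbourhood $K'$ of $K$ on which $u<u(x)$ and $v<v(x)$. On $C=\co(K'\cup\{x\})$ we have $u\le u(x)$ and $v\le v(x)$, so Lemma~\ref{lem:normal} applies to the direction of $p+q$. The resulting function $w$ satisfies $w\le w(x)$ on $K'$, hence $w<w(x)$ on $K$. Thus $p+q\in D(x,K)$. The case $p+q=0$ is excluded by~\eqref{eq:opp}. For twisted $L$, Lemma~\ref{lem:twist} gives (ii) without~\eqref{eq:opp}.

(ii)$\Rightarrow$(i). A convex cone $D(x,y)$ contains no opposite vectors, and this is~\eqref{eq:opp}. Let $A,B$ be disjoint nonempty compact $L$-convex sets and fix $y_0\in B$. For $M>0$ the function $F=\max\{F_A,MF_B\}$ is positive, and $F(y_0)=F_A(y_0)$. By~\eqref{eq:proper}, the set $\{F\le F(y_0)\}$ is compact for large $M$. So $F$ has a minimiser $x$.

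The active gradients at $x$ lie in $D(x,A)$ or in $D(x,B)$. Both cones are convex and omit $0$, so stationarity gives $p\in D(x,A)$ with $-p\in D(x,B)$. Take $u$ with $\nu_u(x)=p/|p|$ and $\max_Au<u(x)$. By~\eqref{eq:opp}, $u\ge u(x)$ on $B$.

(ii)$\Rightarrow$(iii). Suppose that $x$ is not a global minimiser of $f$. For each nonempty compact $K\subset\{f<f(x)\}$ the active gradients lie in $D(x,K)$, so $P_f(x)\subset D(x,K)$. In particular $x$ is not stationary. Let $p\in P_f(x)$. Exhausting $\{f<f(x)\}$ by compact sets, we obtain in the limit $u\in L$ with $\nu_u(x)=p/|p|$ and $u\le u(x)$ on $\{f<f(x)\}$. This set is dense in $\{f\le f(x)\}$, since no point of level $f(x)$ is stationary. This proves $\supset$ in~\eqref{eq:rule}.

Conversely, suppose that $\nabla u(x)$ is outside the closed pointed cone generated by $P_f(x)$. Then some $d$ has $\nabla u(x)\cdot d>0$ and $p\cdot d<0$ for all $p\in P_f(x)$. Along $d$ the function $f$ decreases and $u$ increases, so $u$ is not in the normal cone.

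(iii)$\Rightarrow$(ii). Let $p,q\in D(x,K)$ come from $u,v$. The function $f=\max\{u-u(x),v-v(x)\}$ is negative near $K$. So $x$ is not stationary, and~\eqref{eq:rule} gives $w$ with $\nu_w(x)=(p+q)/|p+q|$ and $w\le w(x)$ near $K$. Hence $p+q\in D(x,K)$.
\end{proof}

We now turn (ii) into a pointwise condition.

\begin{definition}[Smooth family]
A regular family is \emph{smooth} if $L=\{b(\cdot,\theta):|\theta|=1\}$, where $b\in C^\infty(X\times(\R^n\setminus\{0\}))$ is positively homogeneous of degree one in $\theta$, and $\theta\mapsto\nabla_xb(x,\theta)$ is a diffeomorphism of $\R^n\setminus\{0\}$ for each $x$.
\end{definition}

A smooth family is full and twisted: each $p\ne0$ equals $\lambda\nabla u(x)$ for exactly one pair $\lambda>0$, $u\in L$. Using this pair, put
\[Q_{x,\xi}(p)=\lambda\,\xi\cdot\nabla^2u(x)\xi,\qquad Q_{x,\xi}(0)=0.\]
A change of coordinates adds to $Q_{x,\xi}$ a linear function of the covector $p$, so its convexity is an intrinsic property.

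\begin{theorem}[Curvature criterion]\label{thm:curv}
Let $L$ be regular, full and twisted.
\begin{enumerate}[label=(\alph*)]
\item $L$ has the Minkowski property if and only if every point has a neighbourhood $U$ such that $D(x,y)$ is convex for all $x,y\in U$.
\item If $L$ is smooth, it has the Minkowski property if and only if $Q_{x,\xi}$ is convex on $\xi^\perp$ for all $x\in X$ and $\xi\ne0$.
\end{enumerate}
\end{theorem}

Part (a) uses a mountain pass argument in the spirit of~\cite{PS}. The choice of curves in the proof of sufficiency in (b) is adapted from the proof of Loeper's maximum principle by Kim and McCann~\cite{KM}.

\begin{proof}
(a) Necessity follows from Theorem~\ref{thm:max}. For sufficiency, take any $x,y\in X$ and independent $p,q\in D(x,y)$. By Lemma~\ref{lem:twist} and Theorem~\ref{thm:max}, it is enough to prove that $p+q\in D(x,y)$. Let $u,v,w\in L$ have gradients at $x$ in the directions $p,q,p+q$, and suppose that $w(y)\ge w(x)$. Moving $y$ slightly, we may assume that $w(y)>w(x)$. Choose a compact connected set $K\subset X$ with $x,y$ in its interior, and put
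\[F=\max\{u-u(x),\ v-v(x),\ w(x)-w,\ MF_K\}.\]
Then $F(y)<F(x)=0$ and $x$ is stationary. The number $c_0=\max_KF$ does not depend on $M>0$. By~\eqref{eq:proper} we can fix $M$ so that $\{F\le c_0\}$ is compact.

\emph{Every stationary point $z$ of $F$ is a local minimiser.} Otherwise there is $z'$ with $F(z')<F(z)$ and $D(z,z')$ convex. All functions active at $z$ are smaller at $z'$. So their gradients lie in $D(z,z')$, except possibly that of $w(x)-w$. Stationarity forces $w(x)-w$ to be active and $\nabla w(z)\in D(z,z')$. The first fact gives $w(z')>w(z)$ and the second gives $w(z')<w(z)$, a contradiction.

Let $c\in[0,c_0]$ be the least level at which $x$ and $y$ lie in one component $Z$ of $\{F\le c\}$. It exists because a decreasing intersection of compact connected sets is connected. The stationary points of level $c$ form a closed subset of $Z$. This subset is also open in $Z$: near such a point $F\ge c$, so the nearby points of $Z$ are local minimisers of level $c$. It does not contain $y$, and is therefore empty. In particular $c>0$.

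A partition of unity now gives a continuous map $V:Z\to\R^n$ that vanishes at $x$ and $y$ and satisfies $\nabla g(z)\cdot V(z)<0$ whenever $g$ is one of the functions defining $F$ and $g(z)=c$. The pairs $(g,z)$ form a compact set, so $F(z+tV(z))<c$ on $Z$ for small $t>0$. The image of $Z$ under $z\mapsto z+tV(z)$ is compact, connected and contains $x$ and $y$. This contradicts the choice of $c$.

(b) Assume the Minkowski property and write $Q=Q_{x,\xi}$. For $a\in\R^n$ let $\gamma(t)=x+t\xi+t^2a/2$. A nonzero $p\in\xi^\perp$ lies in $D(x,\gamma(t))$ for all small $t>0$ if $Q(p)+p\cdot a<0$, and only if $Q(p)+p\cdot a\le0$. Given independent $p,q\in\xi^\perp$ and $\varepsilon>0$, choose $a$ with
\[Q(p)+p\cdot a=Q(q)+q\cdot a=-\varepsilon.\]
Convexity of $D(x,\gamma(t))$ gives $Q(p+q)\le Q(p)+Q(q)+2\varepsilon$. Also $Q(p)+Q(-p)\ge0$, since otherwise a suitable $a$ would put both $p$ and $-p$ in $D(x,\gamma(t))$. As $Q$ is positively homogeneous, it is convex on $\xi^\perp$.

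Conversely, assume the convexity condition. The maps $\Psi_\theta=\nabla_\theta b(\cdot,\theta)$, $|\theta|=1$, form a compact family of local diffeomorphisms. Hence every point has a neighbourhood $U$ such that, for each $\theta$, any distinct $x,y\in U$ are joined by a smooth curve $\gamma:[0,1]\to X$ with $\dot\gamma\ne0$ and $\Psi_\theta\circ\gamma$ affine.

Suppose that $w=b(\cdot,\theta)$ satisfies $w(x)=w(y)$, and take this curve. Euler's identity $w=\theta\cdot\Psi_\theta$ shows that $w\circ\gamma$ is constant. Put $R_t(p)=Q_{\gamma(t),\dot\gamma(t)}(p)+p\cdot\ddot\gamma(t)$, so that
\[R_t\big(\nabla_xb(\gamma(t),\zeta)\big)=\frac{d^2}{dt^2}\,b(\gamma(t),\zeta)\qquad(\zeta\ne0).\]
The right-hand side and its gradient in $\zeta$ vanish at $\zeta=\theta$. So $R_t$ and $\nabla R_t$ vanish at $\nabla w(\gamma(t))\in\dot\gamma(t)^\perp$. By convexity, $R_t\ge0$ on $\dot\gamma(t)^\perp$. The functions $R_t$ are homogeneous and smooth away from $0$, hence Lipschitz uniformly in $t$. Therefore
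\[R_t(p)\ge-C|p\cdot\dot\gamma(t)|\qquad(p\in\R^n,\ 0\le t\le1).\]
For $u\in L$ the function $\varphi=u\circ\gamma$ thus satisfies $\varphi''\ge-C|\varphi'|$. By Gronwall's inequality, $\varphi'(0)\ge0$ implies $\varphi'\ge0$ throughout. Hence $p\cdot\dot\gamma(0)<0$ for all $p\in D(x,y)$. Since $\nabla w(x)\cdot\dot\gamma(0)=0$, the vector $\nabla w(x)$ is not a positive combination of elements of $D(x,y)$.

It follows that the segment between two independent elements of $D(x,y)$ is covered by the disjoint open sets $D(x,y)$ and $D^+(x,y)$. So it lies in $D(x,y)$. Lemma~\ref{lem:twist} and part (a) complete the proof.
\end{proof}

On a Hadamard manifold, the sublevel sets of Busemann functions are the horoballs, and their intersections are called horospherically convex. We use standard facts about these spaces from~\cite{Eberlein}.

\begin{corollary}\label{cor:horo}
Let $X$ be a symmetric Hadamard manifold of dimension at least two. Its Busemann functions have the Minkowski property if and only if $X$ is flat or has rank one.
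\end{corollary}

\begin{proof}
Identify $X$ with $\R^n$ by a diffeomorphism, and let $L$ consist of the Busemann functions that vanish at a base point. This family is compact, each unit tangent vector is the gradient of exactly one member, and $\max_{u\in L}(u(y)-u(x))=d(x,y)$. So $L$ is regular, full and twisted. Its members are smooth. Since the curvature tensor $\mathcal R$ is parallel, the Jacobi equation gives, up to a term linear in $p$,
\[Q_{x,\xi}(p)=\langle T_p^{1/2}\xi,\xi\rangle,\qquad T_p=-\mathcal R(\cdot,p)p.\]
Here the metric identifies vectors with covectors. The flat case is classical.

In rank one, $L$ is a smooth family. Scale the metric so that, for unit $\nu$, the eigenvalues of $T_\nu$ on $\nu^\perp$ lie in $\{1,4\}$. Then $T_\nu^{1/2}=(2+T_\nu)/3$ on $\nu^\perp$. Let $|\xi|=1$ and let $\Pi$ be the orthogonal projection onto $\ker(T_\xi-4)$. Since $\langle T_\nu\xi,\xi\rangle=\langle T_\xi\nu,\nu\rangle$, for nonzero $p\perp\xi$ we get
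\[Q_{x,\xi}(p)=|p|+\frac{|\Pi p|^2}{|p|}=N(|\Pi p|,|p-\Pi p|),\]
where $N(r\cos\alpha,r\sin\alpha)=rh(\alpha)$ and $h(\alpha)=1+\cos^2\alpha$. As $h+h''=3\sin^2\alpha\ge0$, the function $N$ is convex. It is even in each variable, hence nondecreasing in each on the positive quadrant. So $Q_{x,\xi}$ is convex on $\xi^\perp$, and Theorem~\ref{thm:curv} applies.

In every other case $X$ contains, after scaling, a totally geodesic copy of $\mathbb H^2\times\R$. To obtain it, take the hyperbolic plane of a root and a line in the kernel of that root. In an orthonormal frame of this product, let $\xi=(1,0,1)$ and $p=(s,1,-s)$. Then $p\perp\xi$ and $Q_{x,\xi}(p)=(1+s^2)^{-1/2}$, which is not convex in $s$. The proof of necessity in Theorem~\ref{thm:curv}(b) did not use smooth dependence on $\theta$, so the Minkowski property fails.
\end{proof}

The maximum rule of~\cite{DSU} concerns the abstract subdifferential
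\[\partial_Lf(x)=\{v\in L:f-v\text{ attains its minimum at }x\}.\]
For $f=\max_{g\in G}g$ with $G\subset H_L$ finite, equality in that rule reads
\begin{equation}\label{eq:sub}
\partial_Lf(x)=\Big\{v\in L:v-v(x)\le\max_{g\text{ active at }x}\big(g-g(x)\big)\Big\}.
\end{equation}
The inclusion $\supset$ always holds. We show that equality corresponds to separation for the shifted families $L-v$. The relation between (ii) and (iii) below is essentially due to Loeper~\cite{Loeper}; the new statement is (i).

\begin{theorem}\label{thm:ot}
Let $X,Y\subset\R^n$ be bounded domains, and let $b$ be $C^2$ near $\overline X\times\overline Y$ with $\det\nabla^2_{xy}b\ne0$. Assume that the maps $\nabla_xb(x,\cdot)$ and $\nabla_yb(\cdot,y)$ are injective on $\overline Y$ and $\overline X$ respectively, and that $\nabla_yb(X,y)$ is convex for $y\in Y$. For $L=\{b(\cdot,y):y\in Y\}$ the following are equivalent.
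\begin{enumerate}[label=(\roman*)]
\item $L-v$ has the Minkowski property for every $v\in L$.
\item Equality~\eqref{eq:sub} holds for all finite nonempty $G\subset H_L$ and all $x\in X$.
\item For every $v=b(\cdot,y_0)\in L$, all members of $L-v$ are quasiconvex in the coordinates $z=\nabla_yb(x,y_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v=b(\cdot,y_0)$ and use the coordinates $z$, in which $X$ is convex. Let $L'$ consist of the functions $(b(\cdot,y)-v)/|y-y_0|$, $y\in\overline Y\setminus\{y_0\}$, together with their limits as $y\to y_0$. These limits are the linear functions of norm one. Positive multiples of members of $L-v$ are dense in $L'$, so compact sets have the same hulls for both families. These hulls lie in the ordinary convex hulls. Thus $L'$ is regular and full.

(i)$\Rightarrow$(iii). By Proposition~\ref{prop:conn}, applied to $L'$, the hull $I(a,a')\subset[a,a']$ is connected. So it is the whole segment, which is (iii).

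(iii)$\Rightarrow$(i). Compact $(L-v)$-convex sets are convex. Separate two of them strictly by a linear function, and approximate it by multiples of members of $L-v$.

(iii)$\Rightarrow$(ii). Suppose that $v$ is not in the right-hand side of~\eqref{eq:sub}. Then some $x'$ satisfies $(g-v)(x')<(g-v)(x)$ for every active $g$. Each such $g-v$ is nonconstant, so its gradient does not vanish. By quasiconvexity, $\nabla(g-v)(x)\cdot(x''-x)\le0$ for all $x''$ near $x'$, and the inequality is therefore strict at $x'$. So $f-v$ decreases from $x$ towards $x'$, and $v\notin\partial_Lf(x)$.

(ii)$\Rightarrow$(iii). First, a local minimiser $x$ of $h=\max_{g\in G}g-v$ is global. Indeed, let $h\ge h(x)$ on an open neighbourhood $U$ of $x$. Each $x'\in\overline X\setminus U$ admits $g\in H_L$ with $(g-v)(x)<h(x)<(g-v)(x')$. Adding finitely many such functions to $G$ makes $v$ a subgradient at $x$ and does not change the active set. Then~\eqref{eq:sub} gives $h\ge h(x)$ on $X$.

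If (iii) fails, there is $m\in[a,a']\setminus I(a,a')$. Let $T=\conv(\B(a,r)\cup\{m\})$ with $r$ small. Then $a'\notin T$ and $\partial T$ misses $I(a,a')$. By compactness, some finite maximum $h$ of members of $H_L-v$ is negative at $a,a'$ and positive on $\partial T$. Approximating a linear function, choose $w\in L-v$ with $w(a')<\min_Tw$. By continuity there is $t\in\R$ such that $\tilde h=\max\{h,w+t\}$ has minimum $0$ on $T$. This minimum is attained in the interior of $T$, while $\tilde h(a')<0$. This contradicts the previous paragraph.
\end{proof}

\begin{remark}
If $b$ is $C^4$ and the sets $\nabla_xb(x,Y)$ are also convex, (iii) is equivalent to the weak Ma--Trudinger--Wang condition for the cost $-b$~\cite{Loeper,KM,LT}. That condition is therefore equivalent to Minkowski's theorem for the families $L-v$.
\end{remark}

\section{Rigidity of symmetric families}\label{sec:rigid}

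Call $L$ \emph{irreducible at $x$} if the vectors $\nabla u(x)$, $u\in L$, are not contained in the union of two complementary proper subspaces of $\R^n$. This excludes products such as $\{\pm x_1,\dots,\pm x_n\}$, whose convex sets are boxes.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $n\ge3$, and let $L=-L$ be regular and irreducible at some point. Then $L$ has the Minkowski property if and only if there is a homeomorphism of $X$ onto an open convex set $\Omega\subset\R^n$ under which the sets $\{u\le u(x)\}$, $u\in L$, $x\in X$, correspond exactly to the traces on $\Omega$ of the closed half-spaces whose boundaries meet $\Omega$.
\end{theorem}

Sufficiency follows from the classical separation theorem in $\Omega$. In the next three lemmas, $L$ satisfies the hypotheses of Theorem~\ref{thm:rigid} and has the Minkowski property. By symmetry, level sets are $L$-convex, and on $I(x,y)$ each $u\in L$ takes values between $u(x)$ and $u(y)$.

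\begin{lemma}\label{lem:full}
The family $L$ is full.
\end{lemma}

\begin{proof}
Let $L$ be irreducible at $x$. The cone $\Gamma=\{\lambda\nabla u(x):\lambda\in\R,\ u\in L\}$ is closed and spans $\R^n$. We claim that
\begin{equation}\label{eq:meet}
V,W\text{ spanned by subsets of }\Gamma,\quad V\cap W=\R e\quad\Longrightarrow\quad e\in\Gamma.
\end{equation}
Let $|e|=1$ and $\varepsilon>0$, and put
\[P=V^\perp\cap\B(0,1),\qquad P'=\varepsilon e+\big(W^\perp\cap\B(0,1)\big).\]
The hulls of $x+rP$ and $x+rP'$ are disjoint for small $r$. Otherwise Lemma~\ref{lem:small} would give $h\in V^\perp$ with $h-\varepsilon e\in W^\perp$, so that $0=e\cdot h=\varepsilon$. Separating these hulls and letting $r\to0$, we find a unit vector $\nu\in\Gamma$ with $\nu\cdot p\le\nu\cdot p'$ for all $p\in P$ and $p'\in P'$. Hence $\operatorname{dist}(\nu,V)+\operatorname{dist}(\nu,W)\le\varepsilon$. Letting $\varepsilon\to0$ proves~\eqref{eq:meet}.

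Take a basis $e_1,\dots,e_n\in\Gamma$. Write $i\sim j$ if $i=j$ or some element of $\Gamma$ has support $\{i,j\}$ in this basis. This relation is transitive: if $g,g'$ have supports $\{i,j\}$ and $\{j,k\}$ with $i\ne k$, intersect $\spn(g,g')$ with $\spn(e_i,e_k)$. Two indices $i,j$ in the support of any $g\in\Gamma$ are related: intersect $\spn(e_i,e_j)$ with $\spn(g,e_k:k\ne i,j)$. By irreducibility there is only one class.

After rescaling the basis, $e_1+e_j\in\Gamma$ for all $j>1$. For $1<i<j$, intersecting $\spn(e_1+e_i,e_j)$ with $\spn(e_1+e_j,e_i)$ gives $e_1+e_i+e_j\in\Gamma$. By the classical theorem on M\"obius nets~\cite{VY}, all rational points of the real projective plane arise from $(1{:}0{:}0)$, $(0{:}1{:}0)$, $(0{:}0{:}1)$ and $(1{:}1{:}1)$ by repeatedly intersecting joining lines. So $\Gamma$ contains all rational vectors with at most two nonzero coordinates. If $a$ has at least three, including $a_i$ and $a_j$, then
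\[\R a=\spn(e_i,a-a_ie_i)\cap\spn(e_j,a-a_je_j).\]
By induction $\Gamma$ contains all rational vectors. Hence $L$ is full at $x$.

The set of points where $L$ is full is closed, by compactness. It is also open. Indeed, near such a point there are $n+1$ gradients of which any $n$ are independent, and this implies irreducibility. So the set equals $X$.
\end{proof}

The next lemma defines the direction in which $y$ is seen from $x$.

\begin{lemma}\label{lem:dir}
For $y\ne x$ there is a unique unit vector $\pi_x(y)$ such that, for all $u\in L$,
\begin{equation}\label{eq:sign}
\sgn\big(u(y)-u(x)\big)=\sgn\big(\nabla u(x)\cdot\pi_x(y)\big)
\end{equation}
whenever the right-hand side is nonzero. The map $\pi_x$ is continuous, and $\pi_x(y)-(y-x)/|y-x|\to0$ as $y\to x$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:conn} there are $z_k\in I(x,y)\setminus\{x\}$ with $z_k\to x$ and $(z_k-x)/|z_k-x|\to q$ for some $q$. If $\nabla u(x)\cdot q>0$, then $u(z_k)>u(x)$ for large $k$, and so $u(y)>u(x)$. By symmetry, $q$ has the required property.

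For distinct unit vectors $q,q'$, fullness provides $u$ with
\[\nu_u(x)\cdot q=|q-q'|/2=-\nu_u(x)\cdot q'.\]
Such a function proves uniqueness. If $y_k\to y$ and $\pi_x(y_k)\to q'\ne q=\pi_x(y)$, it gives $u(y_k)<u(x)<u(y)$ for large $k$, which is impossible. This proves continuity. Finally, with $q=\pi_x(y)$ and $q'=(y-x)/|y-x|$, the inequality $u(y)>u(x)$ and~\eqref{eq:taylor} give $|q-q'|=o(1)$.
\end{proof}

The main step is to show that level sets can neither branch nor touch. No uniqueness theorem for differential equations is available at this regularity, and we use a countability argument instead.

\begin{lemma}\label{lem:exact}
Identity~\eqref{eq:sign} holds for all $u\in L$ and all $y\ne x$.
\end{lemma}

\begin{proof}
Take $x=0$, write $\pi=\pi_0$, and normalise $L$ so that $u(0)=0$ and $|\nabla u(0)|=1$. For orthogonal unit vectors $q,\nu$ there are $u^+,u^-\in L$ with
\begin{equation}\label{eq:pm}
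\nabla u^\pm(0)=\nu,\qquad u^-\le0\le u^+\ \text{ on }\pi^{-1}(q).
\end{equation}
To find them, take limits of functions whose gradients at $0$ have the directions $\nu\pm q/k$.

Fix a small $\eta>0$. Both $\eta$ and the constants in $O(\cdot)$ below depend only on $n$. Write $U_R=\{|z|<R\}$, and choose $R$ so that $U_R\subset X$ and
\[|\nabla u(z)-\nabla u(0)|<\eta,\qquad\big|\pi(z)-z/|z|\big|<\eta\qquad(u\in L,\ 0<|z|<R).\]

\emph{Step 1: generic normals.} Fix a unit vector $q$ and let $E=\{0\}\cup\pi^{-1}(\{q,-q\})$, a closed subset of $X$. Consider the balls $B\subset X\setminus E$ with rational centre and radius. For each of them, $q^\perp\cap\pi(B)^\perp$ is a proper subspace of $q^\perp$. Call a unit vector $\nu\in q^\perp$ \emph{generic} if it lies in none of these countably many subspaces. Generic vectors are dense in the unit sphere of $q^\perp$. For generic $\nu$, the functions in~\eqref{eq:pm} satisfy
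\begin{equation}\label{eq:agree}
u^+u^-\ge0\quad\text{on }X\setminus E.
\end{equation}
Otherwise they have opposite signs on one of the balls $B$, and Lemma~\ref{lem:dir} forces $\nu\perp\pi(B)$.

\emph{Step 2: for generic $\nu$, the functions $u^\pm$ vanish on $\pi^{-1}(q)\cap U_{R/8}$.} Let $y$ belong to this set and put $r=|y|$. Complete $e_1=q$, $e_2=\nu$ to an orthonormal basis. Choose $w_i\in L$ with $\nabla w_i(0)=e_i$, and let $W=\sum_iw_ie_i$. On $U_R$ the derivative of $W$ is within $O(\eta)$ of the identity. So $W$ maps $U_R$ diffeomorphically onto a set containing $U_{R/2}$. Since $n\ge3$, we can define a compact surface $\Sigma\subset U_R$ by
\[\sigma(s,t)=W^{-1}\big(W(y)+se_3+t\nu\big),\qquad|s|,|t|\le r.\]
We have $\sigma(s,t)=rq+se_3+t\nu+O(\eta r)$ and $\partial_t\sigma=\nu+O(\eta)$. Hence $u^\pm(\sigma(s,t))=t+O(\eta r)$, and both functions increase strictly in $t$.

On the sides $s=\pm r$ we have $|e_3\cdot\pi|\ge1/\sqrt3-O(\eta)$, so these sides miss $E$. On each side, $u^+$ and $u^-$ have one zero each, and by~\eqref{eq:agree} the two zeros coincide. Call the resulting points $z_1$ and $z_2$. Both $u^+$ and $u^-$ vanish on the connected set $I=I(z_1,z_2)$.

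On $I$ each $w_i$ lies between $w_i(z_1)$ and $w_i(z_2)$. Thus $I\cap U_R=I\cap\Sigma$. This set is nonempty, open and closed in $I$, so $I\subset\Sigma$. Since $I$ joins the two sides, it contains a point $\sigma(0,t_0)$. By monotonicity in $t$, both $u^+(y)$ and $u^-(y)$ have the sign of $-t_0$. By~\eqref{eq:pm}, both are zero.

\emph{Step 3: the identity holds near $0$.} The map $y\mapsto|y|\pi(y)$ is injective on $U_{R/8}\setminus\{0\}$. Indeed, let $|y|=|y'|$ and $\pi(y)=\pi(y')=q$. Step~2 gives $|\nu\cdot(y-y')|\le\eta|y-y'|$ for generic $\nu$, hence for all unit $\nu\perp q$. The vector $(y+y')/(2|y|)$ is orthogonal to $y-y'$ and within $\eta$ of $q$, so also $|q\cdot(y-y')|\le\eta|y-y'|$. Therefore $y=y'$.

By invariance of domain this map is open. If $\nabla u(0)\cdot\pi(y)=0$, then $\nabla u(0)\cdot\pi$ takes both signs arbitrarily near $y$. So does $u$, and $u(y)=0$.

\emph{Step 4: the identity holds everywhere.} The base point in Steps~1--3 was arbitrary. Let $\nabla u(0)=\nabla v(0)$, and consider the points $z\in\{u=0\}$ with $v(z)=0$ and $\nu_u(z)=\nu_v(z)$. They form a closed subset of $\{u=0\}$ containing $0$. By Step~3, $u$ and $v$ have the same sign near each such point, so the subset is also open in $\{u=0\}$. Level sets are connected by Proposition~\ref{prop:conn}. Exchanging $u$ and $v$, we conclude that $\{u=0\}=\{v=0\}$.

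The sets $\{u>0\}$ and $\{u<0\}$ are connected, since each contains the hull of any two of its points. Hence $u$ and $v$ have the same sign everywhere. If now $\nabla u(0)\cdot\pi(y)=0$, comparing $u$ with the two functions in~\eqref{eq:pm} gives $u(y)=0$.
\end{proof}

We finish with the embedding theorem of ordered geometry. A \emph{line space} is a set with a family of subsets, called lines, such that:
\begin{enumerate}[label=(L\arabic*)]
\item each line carries an order, given up to reversal, isomorphic to that of $\R$;
\item two distinct points $a,b$ lie on exactly one line, and $(a,b)$ denotes the open interval between them;
\item if $a,b,c$ are not collinear, $d\in(a,c)$ and $e\in(b,d)$, then $e\in(c,f)$ for some $f\in(a,b)$.
\end{enumerate}
A \emph{flat} is a subset that contains the line through any two of its points.

\begin{proposition}[Cantwell and Kay~\cite{CantwellKay}; see also~\cite{Coppel}]\label{prop:embed}
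Suppose that any three points of a line space lie in a proper flat. Then there is a bijection, preserving lines and betweenness, onto a convex subset $\Omega$ of a real vector space which meets every affine line in an open interval. The lines of $\Omega$ are its nonempty intersections with affine lines.
\end{proposition}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:rigid}]
For $S\subset X$, let $\langle S\rangle$ be the intersection of all level sets of members of $L$ that contain $S$. By Lemmas~\ref{lem:full} and~\ref{lem:exact}, for every $x\in S$,
\begin{equation}\label{eq:flat}
\langle S\rangle=\{x\}\cup\pi_x^{-1}\big(\spn\pi_x(S\setminus\{x\})\big).
\end{equation}
Define the lines to be the sets $\langle x,y\rangle$ with $x\ne y$. By~\eqref{eq:flat}, $\langle x,z\rangle=\langle x,y\rangle$ for every $z\ne x$ on $\langle x,y\rangle$. Applying this twice gives (L2).

For a unit vector $q$, the set $\ell=\{x\}\cup\pi_x^{-1}(\{q,-q\})$ is the intersection of $n-1$ level sets whose normals at $x$ form a basis of $q^\perp$. Near $x$ it is thus a $C^1$ arc tangent to $q$. By Lemma~\ref{lem:dir}, $\pi_x$ takes both values $\pm q$ on this arc. In particular $\pi_x$ is onto the sphere, and $\ell\setminus\{x\}$ is disconnected. Every line has this form at each of its points, and is connected by Proposition~\ref{prop:conn}. So it is a connected one-dimensional manifold other than a circle, which gives (L1).

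A member of $L$ that takes the same value at two points of a line is constant on it. Hence members of $L$ are constant or strictly monotone on each line.

Let $a,b,c,d,e$ be as in (L3). These points lie in the flat $P=\langle a,b,c\rangle$, and $c,d,e$ are not collinear. Choose $u$ with $\nabla u(c)$ in $\spn(\pi_c(a),\pi_c(b))$ and orthogonal to $\pi_c(e)$. Then $P\cap\{u=u(c)\}=\langle c,e\rangle$, and we may assume that $u(d)>u(c)=u(e)$. Monotonicity gives $u(a)>u(c)>u(b)$. So some $f\in(a,b)$ has $u(f)=u(c)$, and therefore lies on $\langle c,e\rangle$. Next choose $v\in L$ with $v(b)=v(d)=v(e)>v(c)$. Monotonicity gives $v(a)>v(d)$, and then $v(f)>v(e)>v(c)$. Thus $e\in(c,f)$, which proves (L3).

Since $n\ge3$ and the maps $\pi_x$ are onto, \eqref{eq:flat} shows that any three points lie in a proper flat. By Proposition~\ref{prop:embed} we may identify $X$, as a line space, with a convex set $\Omega$. Let $\mathbb E$ be its affine hull.

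A level set $H=\{u=u(x)\}$ is a flat. So it is convex, and it is the trace on $\Omega$ of its affine hull, each point of which lies on a line through two points of $H$. The sets $\{u<u(x)\}$ and $\{u>u(x)\}$ are nonempty and convex, and each segment from one to the other meets $H$. Hence $H$ spans a hyperplane of $\mathbb E$, and these sets are the traces of its two sides.

By~\eqref{eq:sign}, $n$ level sets with independent normals at $x$ meet only at $x$. So $\dim\mathbb E\le n$. Again by~\eqref{eq:sign}, any $n$ points lie in a level set. So $\dim\mathbb E=n$, and $\Omega$ is open in $\mathbb E$. Every hyperplane that meets $\Omega$ is spanned by $n$ points of $\Omega$, and therefore comes from a level set. Finally, open half-spaces have open preimages in $X$. Thus the bijection $X\to\Omega$ is continuous, and it is a homeomorphism by invariance of domain.
\end{proof}

Boxes show that irreducibility is needed in Theorem~\ref{thm:rigid}. Symmetry is needed by Corollary~\ref{cor:horo}: in hyperbolic space two horoballs can meet in a single point, whereas two half-spaces of $\Omega$ cannot. The next examples deal with the dimension and the regularity.

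\begin{example}[The plane]
Let $X=\R^2$ and $b(x,\theta)=x\cdot\theta+\varepsilon\chi(x)\psi(\theta)$. Here $\chi$ is smooth with compact support, and $\psi$ is odd, homogeneous of degree one and smooth away from $0$. For small $\varepsilon>0$ this defines a smooth family with $L=-L$. Each $Q_{x,\xi}$ is odd, hence linear on the line $\xi^\perp$. By Theorem~\ref{thm:curv}, $L$ has the Minkowski property.

Now take a Desargues configuration of ten points and ten lines. Let $\chi$ vanish at exactly nine of the points. Let $\psi$ vanish at the normals of exactly two of the three lines through the tenth. The corresponding level curves keep 29 of the 30 incidences and gain none. By Desargues' theorem, no homeomorphism straightens them.
\end{example}

\begin{example}[Lipschitz families]
On $\R^n$, put $x_0=0$ and consider the functions
\[\max_{i\in J}(x_i+a_i)-\max_{i\notin J}(x_i+a_i),\qquad\emptyset\ne J\subsetneq\{0,\dots,n\},\quad a\in\R^{n+1}.\]
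They form a symmetric, uniformly Lipschitz family without local extrema. Their gradients $\pm e_i$ and $e_i-e_j$ form an irreducible set. Their sublevel sets are max-plus half-spaces, and disjoint compact max-plus convex sets lie in disjoint half-spaces of this kind~\cite[Theorem 21]{GS}. So the Minkowski property holds. However, two distinct level sets can share a relatively open piece, so no homeomorphism turns them into hyperplanes.
\end{example}

\section{Conclusions and future research directions}\label{sec:concl}

For regular, full and twisted families, the separation problem of~\cite{DSU} has an exact answer. Separation is local, it is equivalent to the maximum rule, and in the smooth case it can be checked from the Hessians of the elementary functions. Theorem~\ref{thm:rigid} also bears on the choice of elementary functions for numerical methods. In dimension at least three, a method that relies on separation can go beyond classical convexity only by using a family that is asymmetric, reducible or not regular.

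Our results do not cover nonsmooth families, such as min-type functions, or families with critical points. The max-plus example is a limit of classical convexities under changes of variables, which suggests the following question.

\begin{problem}
Let $n\ge3$. Under what irreducibility assumption is every symmetric Lipschitz family with the Minkowski property and connected convex sets a limit of families that are homeomorphic to the linear one?
\end{problem}

\end{document}
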